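# Rethinking the Hard Label: Minimax Rates for Social Simulation from One Prize-Weighted Mode

Claude

*Autonomous unpublished manuscript*

## Abstract

A social simulator should reproduce each person's distribution over $K$ options, but data usually hold one answer per context. The SubjSim benchmark takes this answer to be the mode of the person's distribution, while the accompanying theory treats it as a random draw. We ask what one mode reveals when the surveyor attaches known prizes to the options and the respondent names the option that maximizes prize times probability.

For evaluation from $n$ independent respondents, random prizes give unbiased scores for subjectivity and for three of the benchmark's four metrics (KL requires a full-support model). The fourth, total variation, is harder. For all $K\ge3$ and $n\ge2$, its minimax error, for the worst-case model and the best sequential prize design, is

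$$\frac{n^{-1/(2K-4)}}{\min\{K,\log n\}}$$

up to universal constants.

For training, take uniform contexts in $[0,1]^d$ and a target that is $L$-Lipschitz in total variation, with $L\ge1$. Maximizing local accuracy attains error of order $\min\{1,(L^dK/n)^{1/(d+1)}\}$, where draws allow only the exponent $1/(d+2)$. No prize design fixed before the answers does better, up to a factor depending on $d$.

## 1 Introduction

Language models are increasingly used in place of survey respondents. A person may answer one question differently on different occasions, so the object to be simulated is a response distribution. Wang, Chen and Wen (2026) argue that this makes accuracy a poor metric and a single hard label a poor target. They measure the difficulty by an entropy-based *subjectivity coefficient* and propose SALT, which pools labels from nearby contexts. They also build SubjSim, in which annotators report their distributions by allocating probability balls.

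Two kinds of label appear in that work. The proof of its aggregation theorem uses *draws* from the response distributions. Its experiments use *modes*, the options that received the most balls. The theorem fails for modes, which suggests that a mode is the weaker observation.

However, a mode is a deterministic function of the distribution, so the surveyor can control the randomness in the question and record it. We study the simplest way to do so. Each option is shown with a prize, and the respondent names the option with the largest product of prize and probability. The answer is still one of the $K$ options, and equal prizes give the SubjSim label. *How well can a simulator be evaluated and trained from one such answer per context?*

Under this response model we obtain three results.

1. **Scores.** Known Gumbel-max identities, with a further one for Jensen–Shannon divergence, give unbiased one-answer scores for subjectivity, KL divergence to a full-support model, JSD and squared linear-kernel MMD (Proposition 1).
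2. **Evaluation.** We determine the minimax error for mean total variation, jointly in $n$ and $K\ge3$, for the worst-case model. For fixed $K$, the exponent $1/(2K-4)$ holds for every fixed prediction other than a point mass (Theorem 1).
3. **Training.** For Lipschitz targets, the most accurate ball allocation in a neighborhood has statistical error $O(K/N)$ from $2N$ answers, against $O(\sqrt{K/N})$ for pooling (Theorem 2). For uniform contexts and prizes fixed in advance, the resulting rate is minimax (Theorem 3).

## 2 Preliminaries

### 2.1 Formulation of Social Simulation

A context $x$ consists of a person and a question with $K$ options. Its response distribution is $p=\phi^*(x)$, a point of the simplex $\Delta_K$, and a simulator predicts $q\in\Delta_K$. Following Wang et al., write

$$\kappa(p)=\sum_kp_k\log p_k,\qquad K_{\rm eff}(p)=\Big(\sum_k\sqrt{p_k}\Big)^2$$

for the subjectivity coefficient and the effective number of actions. Total variation is

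$$D_{\rm TV}(p,q)=\tfrac12\|p-q\|_1=1-\sum_k\min(p_k,q_k).$$

Logarithms are natural. Constants in $\lesssim$ and $\asymp$ are universal unless a subscript says otherwise.

### 2.2 The Two Usual Hard Labels

**Modes.** With ties resolved toward the lowest index, as in SubjSim, the uniform distribution and the point mass at option 1 give the same label. If the target is uniform everywhere, SALT's pooled label therefore has error $1-1/K$ at every radius and sample size.

**Draws.** Compare a population in which everyone is uniform with one in which everyone is committed to a uniformly chosen option. One draw per person has the same law in both. Their mean subjectivities are at opposite extremes, and their mean distances to the uniform prediction are $0$ and $1-1/K$.

### 2.3 Prize-Weighted Modes

**Definition 1.** For prizes $w\in(0,\infty)^K$, the *prize-weighted mode* is

$$m(p,w)=\arg\max_k\,w_kp_k,$$

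with ties resolved toward the lowest index. The surveyor records $w$ and the answer $y=m(p,w)$. *Race prizes* are $w_k=1/E_k$, where the $E_k$ are independent standard exponentials drawn afresh for each context.

One may think of the respondent as betting on their own choice, with payoff $w_k$ for a correct bet on option $k$. Only the ratios of the prizes matter.

**Lemma 1 (Known properties of the exponential race).** *Under race prizes, $y=m(p,w)$ has law $p$, and $1/w_y=p_yT$ for a standard exponential $T$ independent of $y$. Moreover,*

$$D_{\rm TV}(p,q)\le \Pr\{m(p,w)\ne m(q,w)\}\le2D_{\rm TV}(p,q).\tag{1}$$

The first claim holds because the $E_k/p_k$ are independent exponentials whose rates sum to one. The left inequality holds for every coupling. The right one follows from Daliri, Musco and Suresh (2025, Theorem 3), who show that the agreement probability is at least $(1-D_{\rm TV})/(1+D_{\rm TV})$.

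Discarding race prizes thus leaves exactly the draws that SALT's theory assumes. Any gain over draws comes from having recorded the prizes.

## 3 Evaluation Analysis

In this section $p^1,\dots,p^n$ are independent samples from an unknown population $\Pi$ on $\Delta_K$. Each respondent gives one exact prize-weighted mode. No smoothness is assumed.

### 3.1 Metrics with Unbiased Scores

Let $\gamma$ be Euler's constant, and define

$$\psi(u)=\frac{1-e^{-u}}u+\int_u^\infty\frac{e^{-t}}t\,dt,\qquad\psi(\infty)=0 .$$

**Proposition 1 (One-answer scores).** *Under race prizes, with $Z=1/w_y$,*

$$
\begin{aligned}
\kappa(p)&=\mathbb E[\log Z+\gamma], &
D_{\rm KL}(p\|q)&=\mathbb E[\log(Z/q_y)+\gamma],\\
\|p-q\|_2^2&=\mathbb E[Z-2q_y+\|q\|_2^2], &
{\rm JSD}(p,q)&=\mathbb E[\log2-\tfrac12\psi(Z/q_y)],
\end{aligned}
$$

*where the KL identity assumes $q_{\min}=\min_kq_k>0$. The second moments of the scores are $O(\log^2K)$ for $\kappa$, $O(\log^2(1/q_{\min}))$ for KL, and $O(1)$ for the other two.*

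The proof is in Appendix C.1. Averaging these scores estimates the population means at rate $n^{-1/2}$. The prizes do not depend on $q$, so one dataset serves every simulator.

### 3.2 Total Variation

By (1), one minus accuracy determines mean total variation within a factor of two, provided that the simulator faces the respondent's prizes. We now determine the cost of estimating its actual value. Define

$$\mathcal R_n(q)=\inf\ \sup_\Pi\ \mathbb E\Big|\widehat D-\int D_{\rm TV}(p,q)\,d\Pi(p)\Big| .$$

The infimum is over all estimators $\widehat D$ and all prize designs. A design may be randomized and may depend on $q$ and on earlier respondents' answers.

**Theorem 1 (Minimax evaluation of total variation).** *For all $K\ge3$ and $n\ge2$,*

$$\sup_{q\in\Delta_K}\mathcal R_n(q)\ \asymp\ \frac{n^{-1/(2K-4)}}{\min\{K,\log n\}}.$$

*For every fixed $q\in\Delta_K$ that is not a point mass, $\mathcal R_n(q)\asymp_q n^{-1/(2K-4)}$.*

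The proof is in Appendices C.2 and C.3. The upper bound uses prizes that depend on $q$ but not on earlier answers. It also holds when each respondent has their own prediction, known before the prizes are set.

The rate is $n^{-1/2}$ with three options, $n^{-1/4}$ with four and $n^{-1/6}$ with five. Once $K\ge\log n$, the worst-case error is of order $1/\log n$, and further options cost only a constant factor.

The exponent has a geometric source. A mode compares options in pairs, whereas the kink of $|p_k-q_k|$ compares $p_k$ with the *sum* of the other probabilities. That sum is visible only through a kernel with $K-2$ derivatives.

## 4 Prize-Adjusted Accuracy Labeling (PAL)

Suppose, as in the analysis of SALT, that

$$D_{\rm TV}(\phi^*(x),\phi^*(x'))\le L\,{\rm dist}(x,x').$$

The data are contexts $x^i$, race prizes $w^i$ and answers $y^i$. Given the contexts, the pairs $(w^i,y^i)$ are independent. We allow arbitrary misreports subject to

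$$\Pr\{y^i\ne m(\phi^*(x^i),w^i)\mid x^1,\dots,x^n,w^i\}\le\eta<\tfrac12 .\tag{2}$$

PAL builds a soft label at $x$ in three steps.

1. Split the $2N$ contexts nearest to $x$ into two halves, without looking at prizes or answers.
2. Let $A$ be the set of answers in the first half. Let $\mathcal Q_A$ be the set of allocations of $N$ balls among them, that is, distributions $q$ supported on $A$ with $Nq\in\mathbb Z^K$.
3. Return an allocation of highest accuracy on the second half:

$$\hat\phi(x)\in\arg\max_{q\in\mathcal Q_A}\ \sum_{i\in\text{second half}}\mathbf 1\{m(q,w^i)=y^i\}.$$

A language model can then be fitted to these labels as in SALT. Its fitting error adds to the bounds below by the triangle inequality.

**Theorem 2 (Aggregation error of PAL).** *Fix the contexts, and suppose that the $2N$ neighbors lie within distance $r$ of $x$. Put $p=\phi^*(x)$. With exact answers,*

$$\mathbb E\,D_{\rm TV}(\hat\phi(x),p)\ \lesssim\ Lr+\Lambda_N(p),\qquad \Lambda_N(p)=\sum_k\min(p_k,1/N).$$

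*Under (2), the expected error is $\lesssim_\eta Lr+K/N$.*

The proof is in Appendix C.4. Since

$$\Lambda_N(p)\le\min\Big\{K/N,\ \sqrt{K_{\rm eff}(p)/N}\Big\},$$

the bound for exact answers is never worse, up to constants, than SALT's bound $Lr+\sqrt{K_{\rm eff}/N}$. When $p$ is uniform on at most $N$ options, the statistical term is the square of SALT's.

**Theorem 3 (Minimax training).** *Let $K\ge2$ and $L\ge1$. Let the $n$ contexts be independent and uniform on $[0,1]^d$, with the sup-norm distance, and let answers be exact. Then*

$$\inf\ \sup_{\phi^*}\ \mathbb E\int D_{\rm TV}(\hat\phi(x),\phi^*(x))\,dx\ \asymp_d\ \min\Big\{1,\Big(\frac{L^dK}n\Big)^{1/(d+1)}\Big\}.$$

*The supremum is over $L$-Lipschitz targets. The infimum is over all estimators and all randomized prize designs that may depend on the contexts but not on the answers. For $n\ge2$, PAL with race prizes and a suitable $N$ attains the rate. It also does so under (2), with a constant depending on $\eta$.*

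The proof is in Appendix C.5. With draws, the exponent $1/(d+2)$ cannot be improved even for $K=2$ (Stone, 1982).

## 5 Conclusion

We studied what one modal answer reveals when the options carry recorded prizes. Under this response model, race prizes make accuracy track total variation within a factor of two, and local accuracy maximization learns Lipschitz targets at a faster worst-case rate than draws allow. Subjectivity, KL, JSD and squared MMD have unbiased one-answer scores. Total variation is harder to evaluate from four options onward, by the amount given in Theorem 1.

# Appendix

## A Limitations

We report no experiments. Prize-weighted modes can be computed from SubjSim's allocations, but whether people give them directly is an empirical question. Section 3 needs exact answers, and (2) does not cover respondents who guess when two products are nearly tied. The lower bounds concern unrounded distributions.

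Theorem 1 is specific to modal questions. If a sure payment may be offered, one can sample $k\sim q$ and ask whether $p_k$ exceeds a uniform threshold in $[0,q_k]$. This estimates total variation at rate $n^{-1/2}$.

Theorem 3 does not cover prizes that adapt to earlier answers. Exhaustive search in PAL takes time exponential in $|A|$.

## B Related Work and Positioning

**Repeated labels.** Ahdritz et al. (2024) recover uncertainty from several draws per context. With $t$ binary draws per person, the population law has a worst-case Wasserstein error of order at least $1/t$, however many people are sampled (see Vinayak et al., 2019). Jiao et al. (2018) estimate $L_1$ distance from many draws of one distribution. Our observation is one designed answer from each of many distributions.

**Gumbel-max identities.** Lemma 1 is known; see also Moulton and Jiang (2018) and Angel and Spinka (2019). Corvelo Benz et al. (2025) use shared noise to compare language models. The entropy score is the full-rank case of the perturbation formula of Maji et al. (2014), and the KL score follows from it. Transforming the exponential clock to obtain other unbiased scores is the idea of Balog et al. (2017). Proposition 1 is an application of these ideas.

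**Choice under varying prices.** Our observation is a random-utility choice with log-prizes as known utility shifts. Identification from such shifts is classical (Matzkin, 1993), as is estimation from one binary answer at a random price (Lewbel et al., 2011). We know of no earlier counterpart to Theorem 1. Its upper bound uses the Williamson transform representation of simplex mixtures (McNeil and Nešlehová, 2009). Its lower bound combines moment matching (Lepski et al., 1999) with a smoothness estimate that is uniform over all prizes.

**Learning from revealed preferences.** Balcan et al. (2014, Theorem 12) predict the purchases of one fixed linear-utility buyer to error $\varepsilon$ from $O(K\log(1/\varepsilon)/\varepsilon)$ observations. Their lower bound is for a worst-case price distribution. Theorem 2 is specific to race prizes, but it has no logarithm, adapts to $p$, and lets the target vary with the context. The lower bound of Theorem 3 holds even for the best nonadaptive design. PAL is a local maximum-score estimator (Manski, 1975), and (2) is the bounded-noise condition of Massart and Nédélec (2006). For $K=2$, the exponent $1/(d+1)$ is the boundary-fragment exponent of Korostelev and Tsybakov (1993).

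## C Theoretical Proofs

### C.1 Proof of Proposition 1 (One-Answer Scores)

The identities for $\kappa$, KL and $\|p-q\|_2^2$ follow from Lemma 1, since $\mathbb ET=1$ and $\mathbb E\log T=-\gamma$. The last of these scores has bounded second moment because $Z\le T$.

Terms with $p_k<q_k$ satisfy $p_k\log^2(p_k/q_k)\le q_k$. Hence $\mathbb E\log^2(p_y/q_y)\le1+\log^2(1/q_{\min})$. This gives the KL moment bound, and uniform $q$ gives the bound for $\kappa$.

For $a>0$, Fubini's theorem and Frullani's integral give

$$\mathbb E\psi(aT)=\frac1a\int_0^\infty e^{-u/a}\frac{1-e^{-u}}u\,du+\int_0^\infty(1-e^{-t/a})\frac{e^{-t}}t\,dt=\frac{\log(1+a)}a+\log\Big(1+\frac1a\Big).$$

Thus $U=Z/q_y$ satisfies

$$\mathbb E\psi(U)=\sum_{k:\,p_kq_k>0}\Big[q_k\log\frac{p_k+q_k}{q_k}+p_k\log\frac{p_k+q_k}{p_k}\Big]=2\log2-2\,{\rm JSD}(p,q).$$

Finally, $\Pr(U<t)=\sum_{k:\,p_k>0}p_k(1-e^{-tq_k/p_k})\le t$. The function $\psi$ is nonnegative and decreasing, and $\psi(u)\le2+\log(1/u)$ on $(0,1]$. Therefore $\mathbb E\psi(U)^2\le\int_0^1\psi^2\le10$. ∎

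### C.2 Proof of Theorem 1 (Upper Bound)

Put $J=K-2\ge1$. We use a classical form of Bernstein's inequality (Boas, 1954, Chapter 11). If $f\in L^1(\mathbb R)$ has Fourier transform supported in $[-\omega,\omega]$, then for $j>0$,

$$\|f-f'/j\|_1\le\sqrt{1+\omega^2/j^2}\,\|f\|_1.\tag{3}$$

To see this, take $\beta=-\arctan(\omega/j)$ in the Fourier expansion

$$\cos\beta+iu\sin\beta=\sum_{l\in\mathbb Z}\frac{(-1)^l\sin^2\beta}{(\beta+l\pi)^2}e^{i(\beta+l\pi)u},\qquad|u|\le1 .$$

With $u$ equal to frequency divided by $\omega$, this expresses $(\cos\beta)(f-f'/j)$ as a combination of translates of $f$ whose absolute coefficients sum to one.

**Step 1: a question about one coordinate.** Fix an option $k$ and $t\in\mathbb R$. Let $(B_j)_{j\ne k}$ be uniform on $\Delta_{K-1}$. Offer $w_k=1$ and $w_j=e^{-t}/B_j$.

Up to a null event, $k$ wins exactly when $B_j>e^{-t}p_j/p_k$ for all $j\ne k$. This region is a scaled copy of the $J$-dimensional simplex. With $z=\log((1-p_k)/p_k)\in[-\infty,\infty]$,

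$$\Pr(y=k)=(1-e^{z-t})_+^J=\Pr(z+S\le t),\qquad S=\sum_{j=1}^JE_j/j.\tag{4}$$

The last equality holds because $S$ has the law of the maximum of $J$ independent standard exponentials.

**Step 2: smoothing the target.** For $q_k>0$, let

$$g(z)=\min\Big\{1,\frac1{q_k(1+e^z)}\Big\}=\min\{1,p_k/q_k\}.$$

Then $a=-g'$ is a truncated and renormalized logistic density. It is unimodal and at most 1, so its total variation is at most 2.

The probability density $\varphi(u)=\frac3{8\pi}\big(\frac{\sin(u/4)}{u/4}\big)^4$ has a finite first moment and Fourier support in $[-1,1]$. Put $\varphi_\omega(u)=\omega\varphi(\omega u)$ and $a_\omega=a*\varphi_\omega$. Since $g$ is 1-Lipschitz,

$$\|a_\omega\|_1=1,\qquad\|a_\omega'\|_1\le2,\qquad\Big|\int_z^\infty a_\omega-g(z)\Big|\lesssim\frac1\omega.\tag{5}$$

**Step 3: inverting the kernel.** Define

$$\mu_k=\prod_{j=1}^J\Big(1-\frac1j\frac d{dt}\Big)a_\omega .$$

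For bounded $f$ with bounded derivative, integration by parts gives $\mathbb E(f-f'/j)(t+E_j/j)=f(t)$. Applying this $J$ times yields $\mathbb E\mu_k(t+S)=a_\omega(t)$. Hence

$$\int\mu_k(t)\Pr(z+S\le t)\,dt=\int_z^\infty a_\omega.\tag{6}$$

Using (5) for the factor $j=1$ and (3) for the others,

$$\|\mu_k\|_1\le V:=3\prod_{j=2}^J\sqrt{1+\omega^2/j^2}.$$

**Step 4: the estimator.** For each respondent, sample $k\sim q$, sample $t$ with density $|\mu_k|/\|\mu_k\|_1$, and ask the question of Step 1. Record

$$\|\mu_k\|_1\,{\rm sign}(\mu_k(t))\,\mathbf 1\{y=k\}.$$

This score is at most $V$ in absolute value. By (4)–(6), its mean given $p$ is within $O(1/\omega)$ of $\sum_k\min(p_k,q_k)$. One minus the average score therefore has risk

$$\lesssim1/\omega+V/\sqrt n.$$

Both terms are uniform in $q$, so $q$ may vary across respondents.

**Step 5: the bandwidth.** We use $\prod_{j\ge1}(1+b^2/j^2)=\sinh(\pi b)/(\pi b)\le e^{\pi b}$.

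If $J>\log n$, take $\omega=(\log n)/(2\pi)$. Then $V\le3n^{1/4}$ and the risk is $O(1/\log n)$. This suffices, because $n^{-1/(2J)}\ge e^{-1/2}$.

If $J\le\log n$, put $\xi=n^{1/(2J)}\ge\sqrt e$ and $\omega=J\xi/11$. Then

$$1+\frac{\omega^2}{j^2}\le\frac{\xi^2}e\Big(1+\frac{eJ^2}{121j^2}\Big).$$

Since $\pi\sqrt e/22<1/4$, we get $V\le3(\xi/\sqrt e)^{J-1}e^{J/4}$. As $\sqrt n=\xi^J$,

$$V/\sqrt n\lesssim e^{-J/4}/\xi\lesssim1/(J\xi).$$

The risk is thus $O(n^{-1/(2J)}/K)$. ∎

### C.3 Proof of Theorem 1 (Lower Bound)

We use two classical facts.

- The uniform distance on $[-1,1]$ from $|u|$ to the polynomials of degree at most $j\ge1$ is $\gtrsim1/j$ (Bernstein, 1914).
- Suppose a continuous $f$ on a compact interval has uniform distance $e_J$ from the polynomials of degree at most $J$. Then there are probability measures $\nu_0,\nu_1$ on that interval with the same first $J$ moments and $\int f\,d(\nu_1-\nu_0)=2e_J$. This is Hahn–Banach duality, as used by Lepski et al. (1999).

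First take $q=(\frac12,\frac12,0,\dots,0)$, and set $\ell=n^{-1/(2J)}/(240e)$.

**Step 1: a family of populations.** Let $X_2,\dots,X_K$ be independent and uniform on $[1,2]$, with sum $\Sigma$. For $R\in I=[1-\ell,1+\ell]$, set $X_1=\Sigma/R$ and $p=X/\sum_kX_k$.

Then $p_1=1/(1+R)$ and $p_2\le\frac35\cdot\frac23<\frac12$. By symmetry among the coordinates $2,\dots,K$, the function $f(R)=\mathbb E[D_{\rm TV}(p,q)\mid R]$ satisfies

$$(1+R)f(R)=1+R-\min\Big\{1,\frac{1+R}2\Big\}-\frac R{K-1}=\tfrac14|R-1|+\text{an affine function of }R.$$

Multiplying a degree-$J$ approximation of $f$ by $1+R$ gives a degree-$(J+1)$ approximation of the right side, with at most three times the error. Hence there are $\nu_0,\nu_1$ on $I$ with the same first $J$ moments and

$$\int f\,d(\nu_1-\nu_0)\gtrsim\ell/K.\tag{7}$$

**Step 2: answer probabilities are nearly polynomial in $R$.** Fix any prizes $w$ and any $k\ge2$. Condition on $X_k=t\in[1,2]$, and put $b_j=w_kt/w_j$. Up to a null event, $k$ wins exactly when

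$$X_j<b_j\ \text{ for }j\notin\{1,k\},\qquad\sum_{j\notin\{1,k\}}X_j<Rb_1-t.$$

This event has probability $\Phi(Rb_1-t)$, where $\Phi(s)$ is the volume of the points with coordinate sum at most $s$ in the $J$-dimensional box $\prod_j[1,\min(2,b_j)]$.

If the box has zero volume, then $\Phi=0$. Otherwise inclusion–exclusion over its $2^J$ vertices $v$ gives

$$\Phi(s)=\frac1{J!}\sum_v\pm(s-\|v\|_1)_+^J.$$

So $\Phi^{(J-1)}$ is $2^J$-Lipschitz. Also, $\Phi$ is constant on $[2J,\infty)$.

If $b_1\ge8J$, then $Rb_1-t\ge2J$ throughout $I$, and the probability is constant in $R$. If $b_1<8J$, its $J$-th derivative in $R$ is at most $(16J)^J$ in absolute value almost everywhere. In both cases Taylor's theorem gives a polynomial of degree at most $J-1$ whose error on $I$ is at most

$$(16J\ell)^J/J!\le(16e\ell)^J.$$

Now integrate over $t$ and use the matching moments. The probabilities of answer $k$ under $R\sim\nu_0$ and $R\sim\nu_1$ differ by at most $\delta=2(16e\ell)^J$. By complementation, the probabilities of answer 1 differ by at most $K\delta$.

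**Step 3: testing.** For $i=0,1$, let $\Pi_i$ be an equal mixture of the population with $R\sim\nu_i$ and the uniform law on the $K$ point masses. Under any prizes, each answer now has probability at least $1/(2K)$. The two answer laws therefore satisfy

$$D_{\rm KL}\le\chi^2\le2K\,(K^2+K)\,\delta^2/4\le K^3\delta^2.$$

This holds for every $w$, and each respondent is a fresh sample. By the chain rule, the transcripts of any sequential design have KL divergence at most

$$nK^3\delta^2=4K^3/225^J\le\tfrac12,$$

where we used $K\le3^J$. Pinsker's inequality bounds their total variation by $1/2$. Le Cam's two-point bound and (7) give

$$\mathcal R_n(q)\gtrsim n^{-1/(2K-4)}/K.\tag{8}$$

Let $K'=\max\{3,\lceil\log n\rceil\}\asymp\log n$. For $K\le K'$, (8) is the claim. For $K>K'$, use populations supported on the first $K'$ options, so that the others never win. Since $n^{-1/(2K'-4)}\ge e^{-3/2}$, (8) gives $\mathcal R_n(q)\gtrsim1/\log n$.

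**Step 4: other predictions.** Let $q$ be any prediction other than a point mass. Relabel so that $0<q_1<1$, and put $R_0=(1-q_1)/q_1$. Since $K\ge3$, there are positive $a_2,\dots,a_K$ with sum $1-q_1$ and $a_j\ne q_j$ for all $j$.

Repeat Step 1 with $X_j$ uniform on $[a_j,a_j+\tau]$ and $I=[R_0-\ell,R_0+\ell]$. When $\tau$ and $\ell$ are small enough in terms of $q$, each $p_j-q_j$ with $j\ge2$ has a fixed sign. Hence $(1+R)f(R)$ equals $\frac{q_1}2|R-R_0|$ plus an affine function, and the gap in (7) is $\gtrsim_q\ell$.

Fix such a $\tau$. In Step 2, $\Phi$ is now $\tau^{-J}$ times the volume function of a box, and it is constant beyond $1+J\tau$. The same two cases give $\delta\lesssim_q\ell^J$, uniformly in $w$. Step 3 then applies with $\ell=c_qn^{-1/(2J)}$ for a small enough $c_q>0$. ∎

### C.4 Proof of Theorem 2 (Aggregation Error of PAL)

Write $p^i=\phi^*(x^i)$ and $h=1-2\eta$. Condition on the first half, and put

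$$\delta=Lr+p(A^c)+|A|/N.$$

Move the mass of $p$ outside $A$ into $A$, and round to multiples of $1/N$. This gives $q^0\in\mathcal Q_A$ within total variation $\delta$ of $p$ and of every neighboring $p^i$.

**One competitor.** Fix $q\in\mathcal Q_A$ with $t=D_{\rm TV}(q,q^0)\ge8\delta/h$. For $i$ in the second half, let

$$D_i=\mathbf 1\{y^i=m(q^0,w^i)\}-\mathbf 1\{y^i=m(q,w^i)\}.$$

By (1), the two modes differ with probability between $t$ and $2t$. Thus $\mathbb ED_i^2\le2t$.

Again by (1), the event $m(q^0,w^i)\ne m(p^i,w^i)$ has probability at most $2\delta$. Outside this event, (2) gives $\mathbb E[D_i\mid w^i]\ge h$ whenever the modes of $q$ and $q^0$ differ. Therefore

$$\mathbb ED_i\ge h(t-2\delta)-2\delta\ge ht/2.$$

PAL can select $q$ only if $\sum_iD_i\le0$. By Bernstein's tail inequality, this has probability at most

$$\exp\Big(-\frac{(Nht/2)^2}{4Nt+2Nht/3}\Big)\le e^{-h^2Nt/20}.$$

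**All competitors.** The number $j=Nt$ is an integer. The positive and negative parts of $N(q-q^0)$ are nonnegative integer vectors on $A$, each with sum $j$.

The generating function $(1-u)^{-|A|}$, evaluated at $u=e^{-h^2/80}$, shows that there are at most $H^{|A|}e^{h^2j/80}$ such vectors, where $H=(1-e^{-h^2/80})^{-1}$. So for $j\ge8N\delta/h$,

$$\Pr\{N D_{\rm TV}(\hat\phi(x),q^0)=j\}\le H^{2|A|}e^{-h^2j/40}.$$

The right side is at most $e^{-h^2j/80}$ once $j\ge160|A|(\log H)/h^2$. Summing the tail and using $N\delta\ge|A|\ge1$ gives

$$\mathbb E[D_{\rm TV}(\hat\phi(x),p)\mid A]\lesssim_\eta\delta.$$

**The support.** Let $\bar p$ be the average of the $p^i$ in the first half, so that $D_{\rm TV}(\bar p,p)\le Lr$. Lemma 1 and (2) give $\Pr(y^i=k)\ge p^i_k/2$. Hence

$$\mathbb E\,\bar p(A^c)\le\sum_k\bar p_ke^{-N\bar p_k/2}\le\Lambda_N(\bar p)\le\Lambda_N(p)+Lr.$$

Also $p(A^c)\le\bar p(A^c)+Lr$. Since $|A|\le K$ and $\Lambda_N(p)\le K/N$, we obtain $\mathbb E\delta\lesssim Lr+K/N$.

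With exact answers, $\Pr(k\in A)\le\min(1,N\bar p_k)$. Then $\mathbb E|A|/N\le\Lambda_N(\bar p)$, and $\mathbb E\delta\lesssim Lr+\Lambda_N(p)$. ∎

### C.5 Proof of Theorem 3 (Minimax Training)

Let $\rho=\min\{1,(L^dK/n)^{1/(d+1)}\}$.

**Upper bound.** The claim is trivial if $\rho\ge1/4$. Otherwise take $N=\lceil K/\rho\rceil$, so that

$$2N\le4K/\rho=4n(\rho/L)^d\le n.$$

A sup-norm ball of radius $r\le1$ centered in the cube covers volume at least $r^d$ of it. The volume covered at the $2N$-th nearest neighbor has mean $2N/(n+1)$. By Jensen's inequality, the neighborhood radius satisfies $\mathbb Er\le(2N/n)^{1/d}\le4\rho/L$. Theorem 2 then gives expected error $\lesssim_\eta\rho$ at every $x$.

**Lower bound.** We use Assouad's method around a random base distribution, whose tail prevents the design from concentrating near ties.

Put $M=\lceil L/\rho\rceil$ and $\varepsilon=\rho/216$. Then

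$$M\varepsilon\le L,\qquad216\,n\varepsilon\le KM^d.\tag{9}$$

Divide the cube into $M^d$ equal cells $c$ with centers $x_c$, and let $b_c(x)=(1-2M\|x-x_c\|_\infty)_+$. Draw independent uniform signs $\sigma_{ck}$. Independently, draw $X_1,\dots,X_K$ i.i.d. with $\Pr(X_k>t)=\min(1,t^{-2})$. Define

$$\phi^*_k(x)\ \propto\ X_k\exp\Big(\varepsilon\sum_c\sigma_{ck}b_c(x)\Big).$$

The logits are $2M\varepsilon$-Lipschitz, and softmax is $\frac12$-Lipschitz from the sup norm to total variation. By (9), every such target is admissible.

Condition on the contexts, the prizes and the estimator's randomness, all of which are independent of $(X,\sigma)$. Let $F_{ck}$ be the event that flipping $\sigma_{ck}$ changes some answer. This event does not depend on $\sigma_{ck}$.

An answer $y^i$ in cell $c$ changes exactly when $k$ wins under the sign $+$ and loses under the sign $-$. Given the other variables, the two winning events are upper tails of $X_k$. Their thresholds have ratio at most $e^{2\varepsilon}$, so their probabilities have ratio at most $e^{4\varepsilon}$. Winning under $-$ implies winning under either sign. Therefore

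$$\Pr(y^i\text{ changes})\le(e^{4\varepsilon}-1)\Pr(y^i=k)\le54\,\varepsilon\Pr(y^i=k).$$

Summing over $i$ and $k$ and using (9),

$$\sum_{c,k}\Pr(F_{ck})\le54\,n\varepsilon\le KM^d/4.$$

Since $\mathbb EX_k=2$, the event $G=\{\sum_kX_k\le8K\}$ has probability at least $3/4$. On $G$, every coordinate of $\phi^*(x)$ is at least $e^{-2}/(8K)$, also when the signs range over $[-1,1]$. The derivative of $\phi_k^*$ in its own logit is $\phi_k^*(1-\phi_k^*)$, which is then $\gtrsim1/K$. So flipping $\sigma_{ck}$ moves $\phi_k^*(x)$ by $\gtrsim\varepsilon b_c(x)/K$.

On $G\setminus F_{ck}$, the estimator is the same under both values of $\sigma_{ck}$. Averaging over that sign and using $\int b_c=M^{-d}/(d+1)$ gives

$$\mathbb E\int_c|\hat\phi_k-\phi_k^*|\ \gtrsim\ \frac{\varepsilon\,\Pr(G\setminus F_{ck})}{(d+1)KM^d}.$$

The probabilities on the right average at least $1/2$ over the $KM^d$ pairs $(c,k)$. Summing shows that the Bayes risk, and hence the minimax risk, is $\gtrsim\rho/(d+1)$. ∎
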